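# On the price of equivariance for universally consistent Support Vector Machines

Claude

*Autonomous unpublished manuscript*

Support Vector Machines (SVMs) based on the shifted pinball loss are risk consistent for every distribution, however heavy its tails. Unlike the quantiles they estimate, they do not commute with increasing transformations of the output. We ask whether a learning method can have both properties. Nearest neighbour and histogram quantiles do not, but we construct a modified SVM which does. The combination has an unavoidable price. On $[0,1]^d$, every method with both properties has a uniform error of order at least $n^{-1/(d+2)}$ for some polynomial regression function, even with Gaussian noise. The modified SVM attains this order for all smooth regression functions. Either property alone is compatible with the order $n^{-1/2+\varepsilon}$, and any fixed moment condition, however weak, removes the conflict.

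AMS 2000 subject classifications: Primary 62G08; secondary 62G20, 62G35, 68Q32.

## 1. INTRODUCTION

In non-parametric quantile regression one observes a data set $D=((x_1,y_1),\dots,(x_n,y_n))$ of independent copies of a pair $(X,Y)$ with an unknown distribution P on $\mathcal X\times\mathbb R$. For a given $\tau\in(0,1)$, the target is the conditional quantile function

$$q_{\rm P}(x):=\inf\{s\in\mathbb R:{\rm P}(Y\le s\,|\,x)\ge\tau\}.$$

Predictions are judged by the *pinball loss* $L(y,t):=\tau(y-t)_++(1-\tau)(t-y)_+$. If $\mathbb E|Y|=\infty$, every bounded predictor has infinite expected loss. Following Huber [1967], Christmann, Van Messem and Steinwart [2009] therefore use the *shifted loss* $L^\star(y,t):=L(y,t)-L(y,0)$. We write

$$\mathcal R_{\rm P}(f):=\mathbb E_{\rm P}L^\star(Y,f(X)),\qquad \mathcal R^*_{\rm P}:=\inf_{f\in L_1({\rm P}_X)}\mathcal R_{\rm P}(f)\in[-\infty,0]$$

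for its risk and Bayes risk. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$ and $\lambda>0$, put $\mathcal R^{reg}_{{\rm P},\lambda}(f):=\mathcal R_{\rm P}(f)+\lambda\|f\|^2_{\mathcal H}$. The SVM is

$$f_{D,\lambda}:=\arg\min_{f\in\mathcal H}\mathcal R^{reg}_{{\rm D},\lambda}(f),\tag{1}$$

where D is the empirical distribution of $D$.

We call a learning method $D\mapsto f_D$ *universally consistent* if, for all P,

$$\mathcal R_{\rm P}(f_D)\to\mathcal R^*_{\rm P}\quad\text{in probability},\qquad n\to\infty.\tag{2}$$

Theorem 8 of Christmann *et al.* [2009] shows that SVMs with a bounded and sufficiently rich kernel have this property. No condition on the tails of $Y$ is needed.

Once moment conditions are gone, the class of admissible distributions acquires a large symmetry. Let $\mathcal G$ be the group of increasing bijections of $\mathbb R$, and let $g{\rm P}$ and $gD$ arise from P and $D$ by applying $g\in\mathcal G$ to the outputs. Then $q_{g{\rm P}}=g\circ q_{\rm P}$, which is one of the standard arguments for quantile regression, see Koenker [2005]. We call a method *equivariant* if

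$$f_{gD}=g\circ f_D\qquad\text{for all }g\in\mathcal G\text{ and all }D.\tag{3}$$

The SVM is not equivariant. Local empirical quantiles are, and they converge in probability without moment conditions, see Stone [1977]. This raises our question: *can an equivariant method be universally consistent, and what does this cost?*

The answer is summarized below. The last column gives the uniform error in smooth regression models on $[0,1]^d$, for a kernel chosen according to $\varepsilon>0$. The two new SVMs are defined in Section 3.

| method | equivariant | universally consistent | uniform error |
|---|---|---|---|
| SVM | no | yes | $O_P(n^{-1/2+\varepsilon})$ |
| rank SVM | yes | no | $O_P(n^{-1/2+\varepsilon})$ |
| certified SVM | yes | yes | $O_P(n^{-1/(d+2)})$ |
| any method with both properties | yes | yes | not always $o_P(n^{-1/(d+2)})$ |

The reason for the last line is that (2) and (3) together have a finite sample consequence. On an open set of models, they force the largest prediction to be a lower confidence bound for the largest conditional quantile. This bound must also hold for non-smooth models, so the method cannot use smoothness to reconstruct a peak.

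Among related results, Dumpert [2017] extends (2) to localized SVMs. Köhler [2023] shows that (2) does not imply $L_1$-consistency in general. Leroux, Dombry and Sabourin [2026] use a modified pinball loss for heavy-tailed inputs. We know of no earlier result on whether (2) and (3) are compatible.

Several of our tools are borrowed. The decomposition of the pinball loss into levels is the mixture representation of Ehm *et al.* [2016]. Regression on ranks goes back at least to Iman and Conover [1979]. Our certification step is related to the clipping of SVMs [Steinwart and Christmann, 2008] and to the calibration of predictors by tests on held-out data [Angelopoulos *et al.*, 2021]. Topological obstructions to consistency appear in Le Cam and Schwartz [1960], and one-sided confidence bounds without smoothness assumptions in Donoho [1988].

Section 2 describes how the shifted risk behaves under $\mathcal G$. Section 3 states the construction, the lower bound and the matching rates, and Section 4 discusses them. The Appendix holds the auxiliary results and all proofs.

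## 2. SHIFTED RISKS AND CHANGES OF SCALE

The following conventions are in force throughout.

**Assumption 1.** The space $\mathcal X$ is complete, separable and metric. A *learning method* is a sequence of jointly measurable maps $(D,x)\mapsto f_D(x)$, one for each $n$, such that every $f_D$ is bounded. The kernel $k$ is measurable with $\|k\|_\infty^2:=\sup_xk(x,x)<\infty$. Its RKHS $\mathcal H$ is separable and dense in $L_1(\mu)$ for every distribution $\mu$ on $\mathcal X$.

Write $F_x(s):={\rm P}(Y\le s\,|\,x)$. The *error of $f$ at the level* $s\in\mathbb R$ is

$$\begin{aligned}e_f(s)&:=\mathbb E\big[(F_X(s)-\tau)_+\mathbf 1_{\{f(X)>s\}}+(\tau-F_X(s))_+\mathbf 1_{\{f(X)\le s\}}\big]\\&\;=\mathbb E\big[(F_X(s)-\tau)\mathbf 1_{\{f(X)>s\}}\big]+\mathbb E(\tau-F_X(s))_+ .\end{aligned}\tag{4}$$

It lies in $[0,1]$. We write $e_0$ for the error of the zero function.

**Proposition 2.** *Let $f$ be bounded and measurable.*

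*i) We have $\mathcal R_{\rm P}(f)=\int(e_f-e_0)\,ds$ and $\mathcal R^*_{\rm P}=-\int e_0\,ds$.*

*ii) If $g\in\mathcal G$ and $g\circ q_{\rm P}\in L_1({\rm P}_X)$, then $\mathcal R^*_{g{\rm P}}$ is finite and*

$$\mathcal R_{g{\rm P}}(g\circ f)-\mathcal R^*_{g{\rm P}}=\int e_f(s)\,dg(s).\tag{5}$$

A change of scale can thus put arbitrarily large weights on distant levels. The next result shows that it suffices to be no worse than the zero function there.

**Proposition 3.** *A learning method satisfies (2) for a distribution* P *if*

*a) $e_{f_D}(s)\to0$ in probability for every $s\in\mathbb R$, and*

*b) for every $\varepsilon>0$,*

$$\lim_{T\to\infty}\limsup_{n\to\infty}{\rm P}^n\Big(\int_{|s|>T}(e_{f_D}-e_0)\,ds>\varepsilon\Big)=0.$$

## 3. MAIN RESULTS

We first construct an equivariant and universally consistent method. It fits an SVM to ranks and transforms back. It then keeps a predicted level only if fresh data show that predicting this level pays off.

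**Definition 4.** Let $\lambda_n,h_n>0$ and $\ell:=\lfloor n/3\rfloor$. Split the first $3\ell$ observations into blocks $D_1,D_2,D_3$ of size $\ell$. (For $n<3$, both methods below predict $y_1$.) The ordered outputs $y_{(1)}\le\dots\le y_{(\ell)}$ of $D_1$ are called *candidates*, and $\hat F$ is their empirical distribution function. Put

$$\phi(y):=\tfrac12\big(\hat F(y-)+\hat F(y)\big),\qquad \psi(v):=y_{(j)}\ \text{ with }\ j:=\min\{\ell,\max\{1,\lceil\ell v\rceil\}\}.$$

*i)* Let $u_D$ be the SVM (1) with parameter $\lambda_n$, trained on the pairs $(x_i,\phi(y_i))$ of the block $D_2$. The **rank SVM** is $b_D:=\psi\circ u_D$.

*ii)* Let $t_0:=\psi(1/2)$. For a candidate $t>t_0$ and a distribution Q on $\mathcal X\times\mathbb R$, put

$$S_{\rm Q}(t):={\rm Q}(b_D(X)\ge t),\qquad \Gamma_{\rm Q}(t):={\rm Q}(b_D(X)\ge t,\,Y\ge t)-(1-\tau)S_{\rm Q}(t),$$

and $w(t):=1/{\rm D}_1(Y\ge t)$. For $t<t_0$, replace each "$\ge t$" by "$\le t$" and $1-\tau$ by $\tau$. A candidate $t$ is *certified* if $t=t_0$ or

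$$\Gamma_{{\rm D}_3}(t)\ge w(t)\,\beta\big(S_{{\rm D}_3}(t)\big),\qquad\text{where }\ \beta(v):=\frac{(1+\ell h_n^2v)^{3/4}}{\ell h_n}.\tag{6}$$

The **certified SVM** $\hat f_D(x)$ is the certified candidate closest to $b_D(x)$ in the closed interval between $t_0$ and $b_D(x)$.

**Theorem 5** (Risk consistency)**.** *The rank SVM and the certified SVM are equivariant. If $\lambda_n\to0$, $n\lambda_n\to\infty$, $h_n\to0$ and $nh_n\to\infty$, then the certified SVM is universally consistent.*

We measure the price of these two properties in a classical model.

**Assumption 6.** For the rest of this section, $\mathcal X=[0,1]^d$ and $\mu$ is the uniform distribution on $\mathcal X$. The noise $Z$ has a fixed positive $C^\infty$ density $p_Z$ with finite Fisher information $I:=\int (p_Z')^2/p_Z$. Its distribution function satisfies $F_Z(0)=\tau$. For $m\in L_1(\mu)$, let ${\rm P}_m$ be the distribution of $(X,m(X)+Z)$, where $X\sim\mu$ is independent of $Z$.

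Suitably centred Gaussian and Cauchy noise are admissible, and $q_{{\rm P}_m}=m$. Essential suprema are taken with respect to $\mu$. Our lower bounds need only the following weak consequence of universal consistency:

$$\mathcal R_{\rm P}(f_D)-\mathcal R^*_{\rm P}\ \text{ is bounded in probability whenever }q_{\rm P}\in L_1({\rm P}_X).\tag{7}$$

In particular, they do not rely on distributions with $\mathcal R^*_{\rm P}=-\infty$.

**Theorem 7** (Confidence bound)**.** *Let an equivariant method satisfy (7), and let $\delta>0$. Then there are a non-empty open set $\mathcal O\subset L_1(\mu)$ and $N\in\mathbb N$ such that, for all $m\in\mathcal O$ and all $n\ge N$,*

$${\rm P}_m^n\big(\operatorname{ess\,sup}f_D>\max\{N,\operatorname{ess\,sup}m\}\big)\le\delta.\tag{8}$$

This excludes the usual equivariant methods.

**Corollary 8** (Local quantiles)**.** *Let $f_D(x)$ be the empirical $\tau$-quantile of the outputs in a non-empty subsample selected by $x$ and $x_1,\dots,x_n$ alone. Assume that, for uniform inputs and every $x$, the size of this subsample tends to infinity and its largest distance from $x$ tends to zero, both in probability. Then (7) fails. In particular, the method is not universally consistent.*

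The corollary covers nearest neighbour, moving window and histogram quantiles under their standard tuning conditions. The next theorem applies to all methods.

**Theorem 9** (Lower bound)**.** *Let an equivariant method satisfy (7), and let $c,\delta>0$.*

*i) There is a polynomial $m$ such that, for all sufficiently large $n$,*

$${\rm P}_m^n\big(\operatorname{ess\,sup}f_D\le\max m-c\,n^{-1/(d+2)}\big)\ge1-\delta.\tag{9}$$

*ii) There is a polynomial $m$, maximal only at the centre of $\mathcal X$, for which the same holds with $n^{-2/(d+4)}$ in place of $n^{-1/(d+2)}$.*

The polynomial does not depend on $n$. On the event in (9), the uniform error is at least $cn^{-1/(d+2)}$. Since $m$ is Lipschitz continuous, the $L_p(\mu)$-error is then at least of order $n^{-(1+d/p)/(d+2)}$, which is polynomially larger than $n^{-1/2}$ for every $p>2$. Part *ii)* shows that a polynomial loss also occurs away from the boundary.

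The next result shows that the order in (9) is exact, and that both properties are needed to cause it.

**Theorem 10** (Rates)**.** *Let $\mathcal H$ be the Sobolev space $W^{\sigma,2}(\mathcal X)$ of integer order $\sigma\ge 3d/2+4$, with any equivalent Hilbert norm. Put*

$$\lambda_n:=n^{-2\sigma/(2\sigma+d)},\qquad h_n:=n^{-1/(d+2)},\qquad r_n:=n^{-(2\sigma-d)/(4\sigma+2d)}.$$

*Then the following holds, where the rates refer to ${\rm P}_m$ for an arbitrary $m\in C^\infty(\mathcal X)$.*

*i) The SVM is universally consistent, and $\|f_{D,\lambda_n}-m\|_\infty=O_P(r_n)$.*

*ii) The rank SVM is equivariant, and $\|b_D-m\|_\infty=O_P(r_n)$.*

*iii) The certified SVM is equivariant and universally consistent, and $\|\hat f_D-m\|_\infty=O_P(n^{-1/(d+2)})$.*

The exponent of $r_n$ tends to $-1/2$ as $\sigma\to\infty$. Since $r_n=o(h_n)$, Theorem 9 shows that this rank SVM is not universally consistent.

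Finally, the conflict arises only because (2) is required for *all* distributions.

**Theorem 11** (Moment conditions)**.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be non-decreasing and unbounded. In the setting of Theorem 10, there is an equivariant method which satisfies (2) whenever $\mathbb E_{\rm P}\Psi(|Y|)<\infty$, and whose uniform error under ${\rm P}_m$ is $O_P(r_n)$ for every $m\in C^\infty(\mathcal X)$.*

**Remark 12.** All the losses $L(g(y),g(t))$, $g\in\mathcal G$, elicit the $\tau$-quantile, see Gneiting [2011]. By Theorem 5, the certified SVM is risk consistent for the shifted versions of all of them simultaneously, for every P. The proofs of Theorems 7 and 9 use equivariance only to control these risks. Hence the lower bounds also apply to every non-equivariant method with this simultaneous consistency.

## 4. DISCUSSION

The shifted loss makes quantile regression meaningful for every distribution, and the resulting problem has no preferred scale for the output. We showed that it can be solved without choosing a scale, by one SVM fit followed by tests on held-out data. The exact cost in the uniform norm is that the rate stops at $n^{-1/(d+2)}$, however smooth the regression function is.

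The lower bound has two limitations. *(i)* The polynomial in Theorem 9 depends on the method, and so do the heavy-tailed distributions behind it. By Theorem 11, no single moment condition can cover these distributions for all methods. *(ii)* The bound concerns peaks. It does not restrict polynomial rates for the $L_2$-error or the excess risk.

We have not treated almost sure consistency, the sharpness of Theorem 9 *ii)*, or equivariance under proper subgroups of $\mathcal G$.

## APPENDIX: MATHEMATICAL FACTS AND PROOFS

### A.1 Mathematical prerequisites

The facts in this subsection are standard in substance. We prove them in the form in which they are used.

#### A.1.1 Stability of SVMs

The following argument is due to Bousquet and Elisseeff [2002].

**Lemma 13.** *For all* P *and $\lambda>0$,*

$$\mathbb E_{D\sim{\rm P}^n}\mathcal R^{reg}_{{\rm P},\lambda}(f_{D,\lambda})\le\inf_{\mathcal H}\mathcal R^{reg}_{{\rm P},\lambda}+\frac{2\|k\|_\infty^2}{\lambda n}.$$

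*The infimum tends to $\mathcal R^*_{\rm P}$ as $\lambda\to0$. The SVM is universally consistent if $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

*Proof.* Let $\Phi(x):=k(\cdot,x)$. By Christmann *et al.* [2009, Thm. 7], for any two data sets there is a function $h$ with $|h|\le1$ and

$$\|f_{D,\lambda}-f_{D',\lambda}\|_{\mathcal H}\le\lambda^{-1}\|\mathbb E_{\rm D}h\Phi-\mathbb E_{{\rm D}'}h\Phi\|_{\mathcal H}.$$

Replacing one observation therefore changes the SVM by at most $\Delta:=2\|k\|^2_\infty/(\lambda n)$ in the uniform norm. Exchanging an observation with an independent test point gives $\mathbb E\mathcal R_{\rm P}(f_{D,\lambda})\le\mathbb E\mathcal R_{\rm D}(f_{D,\lambda})+\Delta$. The first claim now follows from $\mathcal R^{reg}_{{\rm D},\lambda}(f_{D,\lambda})\le\mathcal R^{reg}_{{\rm D},\lambda}(f)$ for every $f\in\mathcal H$.

The second claim holds because $\mathcal R_{\rm P}$ is Lipschitz continuous on $L_1({\rm P}_X)$, where $\mathcal H$ is dense. For the third, apply Markov's inequality to $\mathcal R^{reg}_{{\rm P},\lambda}(f_{D,\lambda})-\inf_{\mathcal H}\mathcal R^{reg}_{{\rm P},\lambda}\ge0$. □

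#### A.1.2 Uniform errors of SVMs

We combine localization as in Mendelson [2003] with an interpolation inequality, as in Fischer and Steinwart [2020].

**Lemma 14.** *Let $\mathcal H,\lambda_n,r_n$ be as in Theorem 10, let $v\in\mathcal H$, and let $\kappa,s_0,\delta>0$. There are $K$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that ${\rm Q}_X=\mu$, and that*

$$\operatorname{sign}(s)\big({\rm Q}(Y\le v(x)+s\,|\,x)-\tau\big)\ge\kappa|s|-\sqrt{\lambda_n},\qquad x\in\mathcal X,\ |s|\le s_0.\tag{10}$$

*If $D$ consists of at least $n/5$ independent draws from* Q*, then $\|f_{D,\lambda_n}-v\|_\infty\le Kr_n$ with probability at least $1-\delta$.*

*Proof.* Write $\lambda:=\lambda_n$, $\alpha:=d/(2\sigma)$ and $\|f\|_\lambda^2:=\|f\|^2_{L_2(\mu)}+\lambda\|f\|^2_{\mathcal H}$. Then $\lambda^{1+\alpha}=1/n$ and $\lambda^{(1-\alpha)/2}=r_n$. The inequality $\|f\|_\infty\le C\|f\|_{L_2}^{1-\alpha}\|f\|_{\mathcal H}^\alpha$ [Adams and Fournier, 2003, Thm. 5.8] gives

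$$\|f\|_\infty\le C\lambda^{-\alpha/2}\|f\|_\lambda.\tag{11}$$

Fix $\rho\ge1$ and consider the sphere $\|f\|_\lambda=\rho\sqrt\lambda$. On it, $\|f\|_\infty\le C\rho r_n\le s_0$ for large $n$. Integrating (10) from $0$ to $f(x)$, and then over $x$, yields

$$\mathcal R^{reg}_{{\rm Q},\lambda}(v+f)-\mathcal R^{reg}_{{\rm Q},\lambda}(v)\ge\big(\min\{\kappa/2,1\}\rho^2-\rho-2\rho\|v\|_{\mathcal H}\big)\lambda .$$

By (11), $(\mathcal H,\|\cdot\|_\lambda)$ is an RKHS whose kernel is bounded by $C^2\lambda^{-\alpha}$ on the diagonal. Symmetrization, the contraction principle [Ledoux and Talagrand, 1991, Thm. 4.12] and the Cauchy–Schwarz inequality give

$$\mathbb E\sup_{\|f\|_\lambda\le\rho\sqrt\lambda}\big|(\mathcal R_{\rm D}-\mathcal R_{\rm Q})(v+f)-(\mathcal R_{\rm D}-\mathcal R_{\rm Q})(v)\big|\le\frac{4C\rho\lambda^{(1-\alpha)/2}}{\sqrt{n/5}}\le9C\rho\lambda .$$

For sufficiently large $\rho$, Markov's inequality shows that, with probability at least $1-\delta$, we have $\mathcal R^{reg}_{{\rm D},\lambda}(v+f)>\mathcal R^{reg}_{{\rm D},\lambda}(v)$ on the whole sphere. By convexity, $\|f_{D,\lambda}-v\|_\lambda\le\rho\sqrt\lambda$ on this event. Now apply (11). □

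#### A.1.3 Empirical distribution functions and total variation

**Lemma 15.** *Let $\hat G$ be the empirical distribution function of $\ell$ independent draws from a distribution function $G$, and let $a>0$. With probability at least $1-14/a^2$, we have $|\hat G(t)-G(t)|\le a\beta(G(t))$ for all $t$.*

*Proof.* By the quantile transformation we may assume that $G$ is uniform on $[0,1]$. For all $v,z>0$,

$$\Pr\Big(\sup_{0\le t\le\min\{v,1\}}|\hat G(t)-t|>z\Big)\le\frac{2v}{\ell z^2}.$$

For $v\le1/2$, this is Doob's inequality for the martingale $(\hat G(t)-t)/(1-t)$, see Shorack and Wellner [1986]. For $v>1/2$, it follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\Pr(\|\hat G-G\|_\infty>z)\le2e^{-2\ell z^2}$, see Massart [1990].

On the range $2^j\le1+\ell h_n^2t<2^{j+1}$, take $v=2^{j+1}/(\ell h_n^2)$ and $z=a2^{3j/4}/(\ell h_n)$. The resulting bounds $4\cdot2^{-j/2}/a^2$, $j\ge0$, sum to less than $14/a^2$. □

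Under Assumption 6, the Cauchy–Schwarz inequality gives $\int(\sqrt{p_Z(y-a)}-\sqrt{p_Z(y)})^2dy\le Ia^2/4$. The total variation distance is at most the Hellinger distance. Both the former and the square of the latter are subadditive over products. Hence

$$\sup_A|{\rm P}^n_m(A)-{\rm P}^n_{m'}(A)|\le\tfrac12\sqrt I\,\min\big\{n\|m-m'\|_{L_1},\ \sqrt n\,\|m-m'\|_{L_2}\big\}.\tag{12}$$

### A.2 Proofs for Section 2

*Proof of Proposition 2.* *(i)* We have

$$L^\star(y,t)=\int(\mathbf 1_{\{y\le s\}}-\tau)(\mathbf 1_{\{t>s\}}-\mathbf 1_{\{0>s\}})\,ds.$$

Fubini's theorem and (4) give the first formula. Bounded functions are dense in $L_1({\rm P}_X)$, so $\mathcal R^*_{\rm P}\ge-\int e_0\,ds$.

Note that $q_{\rm P}(x)>s$ if and only if $F_x(s)<\tau$. Thus the truncation of $q_{\rm P}$ to $[-T,T]$ has error $0$ on $[-T,T)$ and error $e_0$ elsewhere. Its risk is $-\int_{-T}^Te_0\,ds$. Let $T\to\infty$.

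*(ii)* The integrand defining $e_0(s)$ vanishes unless $s$ lies between $0$ and $q_{\rm P}(X)$. Hence $|\mathcal R^*_{\rm P}|\le\mathbb E|q_{\rm P}(X)|$. Applied to $g{\rm P}$, this shows that $\mathcal R^*_{g{\rm P}}$ is finite. The error of $g\circ f$ under $g{\rm P}$ at the level $g(s)$ equals $e_f(s)$, so (5) follows from *(i)*. □

*Proof of Proposition 3.* By Proposition 2,

$$\mathcal R_{\rm P}(f_D)=\int_{-T}^Te_{f_D}\,ds-\int_{-T}^Te_0\,ds+\int_{|s|>T}(e_{f_D}-e_0)\,ds.$$

For fixed $T$, the first term tends to zero in mean, by *a)* and bounded convergence. The second term, with its sign, decreases to $\mathcal R^*_{\rm P}$ as $T\to\infty$. The third is bounded from above by *b)*. Since $\mathcal R_{\rm P}(f_D)\ge\mathcal R^*_{\rm P}$, the claim follows, also when $\mathcal R^*_{\rm P}=-\infty$. □

### A.3 Proofs for Section 3

We abbreviate $u:=u_D$, $b:=b_D$, $\hat f:=\hat f_D$, $h:=h_n$ and $\omega:=\ell h^2$. Let $F$ be the distribution function of $Y$, and let $\eta:=\|\hat F-F\|_\infty$. By the DKW inequality, $\eta=O_P(n^{-1/2})$.

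**Lemma 16** (Properties of the test)**.** *Let $a\ge1$ and $ah\le1/2$. There is an event $\Omega_a$ of probability at least $1-56/a^2$ on which, for all candidates $t\ne t_0$,*

$$t\text{ is certified and }w(t)\ge4a\quad\Longrightarrow\quad\Gamma_{\rm P}(t)\ge0,\tag{13}$$

$$t\text{ is not certified}\quad\Longrightarrow\quad\Gamma_{\rm P}(t)\le2(w(t)+a)\,\beta(S_{\rm P}(t)).\tag{14}$$

*Proof.* Condition on $D_1$ and $D_2$. Apply Lemma 15 to the values on $D_3$ of the four variables $-b(X)$, $-\min\{b(X),Y\}$, $b(X)$ and $\max\{b(X),Y\}$. Since $\beta$ is increasing, we obtain, with the stated probability,

$$|S_{{\rm D}_3}-S_{\rm P}|\le a\beta(S_{\rm P}),\qquad|\Gamma_{{\rm D}_3}-\Gamma_{\rm P}|\le2a\beta(S_{\rm P}).$$

We have $\omega\beta(v)\le h(1+\omega v)$. The first inequality therefore shows that $(1+\omega S_{{\rm D}_3})/(1+\omega S_{\rm P})\in[1/2,3/2]$. Hence $\beta(S_{\rm P})/2\le\beta(S_{{\rm D}_3})\le2\beta(S_{\rm P})$, and both claims follow from (6). □

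*Proof of Theorem 5.* Replacing $D$ by $gD$ leaves the values $\phi(y_i)$, and hence $u$, unchanged. The candidates, $t_0$ and $b$ are transformed by $g$, and both sides of (6) are preserved. This proves equivariance. We now verify the conditions of Proposition 3.

*Step 1: $e_b(s)\to0$ in probability for every $s$.* Let $U:=(F(Y-)+F(Y))/2$. Denote the distribution of $(X,U)$ by $\tilde{\rm P}$, and its conditional distribution functions and level errors by $\tilde F_x$ and $\tilde e$. Since $|\phi(Y)-U|\le\eta$, the risks for the outputs $\phi(Y)$ and $U$ differ by at most $2\eta$. Lemma 13, applied conditionally on $D_1$, and Proposition 2 yield

$$\mathbb E\int\tilde e_u(v)\,dv=\mathbb E\,\mathcal R_{\tilde{\rm P}}(u)-\mathcal R^*_{\tilde{\rm P}}\to0.\tag{15}$$

Fix $s$ and put $v_0:=F(s)$. If $v_0\in\{0,1\}$, then almost surely all outputs and all candidates lie on the same side of $s$, and $e_b(s)=0$. So let $0<v_0<1$.

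We have $U\le v_0$ if $Y\le s$, and $U\ge v_0$ if $Y>s$. Equality forces $F(Y-)=F(Y)=v_0$, which has probability zero. Thus ${\rm P}(U=v_0)=0$, and $F_X(s)=\tilde F_X(v_0)$ almost surely.

Let $0<\gamma<\min\{v_0,1-v_0\}$ and suppose that $\eta\le\gamma$. Then $\{b>s\}=\{u>\hat F(s)\}$. This set is contained in $\{u>v\}$ for $v\le v_0-\gamma$, and its complement is contained in $\{u\le v\}$ for $v\ge v_0+\gamma$. Moreover,

$$\mathbb E|\tilde F_X(v)-F_X(s)|\le{\rm P}(|U-v_0|\le2\gamma)\qquad\text{if }|v-v_0|\le2\gamma.$$

Compare the first summand in the definition of $e_b(s)$ with $\tilde e_u(v)$ for $v\in[v_0-2\gamma,v_0-\gamma]$, and the second for $v\in[v_0+\gamma,v_0+2\gamma]$. Averaging over $v$ gives

$$e_b(s)\le\gamma^{-1}\int\tilde e_u(v)\,dv+2\,{\rm P}(|U-v_0|\le2\gamma).$$

Use (15), and then let $\gamma\to0$.

*Step 2: condition a).* Fix $s$ and work on the event $\{t_0\le s\}$, where $\{\hat f>s\}\subset\{b>s\}$. Put $\gamma_s:=\mathbb E(\tau-F_X(s))_+$. If $\gamma_s=0$, then $e_{\hat f}(s)\le e_b(s)$.

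If $\gamma_s>0$, then $F(s)<1$. With probability tending to one, there is a smallest candidate $t>s$. It satisfies $\{b\ge t\}=\{b>s\}$ and $w(t)=1/(1-\hat F(s))=O_P(1)$. Since ${\rm P}(s<Y<t)\le2\eta$, formula (4) gives

$$\Gamma_{\rm P}(t)=\mathbb E\big[(\tau-F_X(t-))\mathbf 1_{\{b>s\}}\big]\ge\gamma_s-e_b(s)-2\eta.\tag{16}$$

Also $\beta(S_{\rm P}(t))\le\beta(1)\le h+1/(\ell h)\to0$. By Step 1 and (14), where $a$ can be taken arbitrarily large, the probability that $t$ is not certified tends to zero. If $t$ is certified, then $\{\hat f>s\}=\{b>s\}$, so $e_{\hat f}(s)=e_b(s)$.

On $\{t_0>s\}$ the argument is the same, with $\mathbb E(F_X(s)-\tau)_+$ and the largest candidate $t\le s$.

*Step 3: condition b).* Suppose that $|t_0|\le T<s$. If no certified candidate exceeds $s$, then $e_{\hat f}(s)=e_0(s)$. Otherwise let $t$ be the smallest one. Then $\{\hat f>s\}=\{b\ge t\}$, and $F_X(s)\le F_X(t-)$ gives

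$$e_{\hat f}(s)-e_0(s)=\mathbb E\big[(F_X(s)-\tau)\mathbf 1_{\{b\ge t\}}\big]\le-\Gamma_{\rm P}(t).\tag{17}$$

For $s<-T$, the difference is likewise zero or at most $-\Gamma_{\rm P}(t)$, where $t$ is the largest certified candidate not exceeding $s$.

Fix $a\ge1$, and let $T$ satisfy ${\rm P}(|Y|>T)<1/(4a)$. With probability tending to one, ${\rm D}_1(|Y|>T)\le1/(4a)$. In that case $|t_0|\le T$, and $w(t)\ge4a$ for all candidates with $|t|>T$. On $\Omega_a$, (13) and (17) then give $e_{\hat f}\le e_0$ outside $[-T,T]$. The limit superior in *b)* is thus at most $56/a^2$ for all large $T$. Let $a\to\infty$. □

*Proof of Theorem 7.* For $\varepsilon\in(0,1)$ put $a(\varepsilon):=F_Z(\varepsilon)-\tau\in(0,1)$. On $\{m<t\}$ we have $F_x(s)-\tau\ge a(\varepsilon)$ for $s\ge t+\varepsilon$. Under ${\rm P}_m$, every $f$ therefore satisfies

$$e_f(s)\ge a(\varepsilon)\,\mu(f>t+2\varepsilon)-\mu(m\ge t),\qquad s\in[t+\varepsilon,t+2\varepsilon].\tag{18}$$

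Consider the events

$$E(m,N,t,\varepsilon):=\big\{D:\ a(\varepsilon)\,\mu(f_D>t+2\varepsilon)>N\mu(m\ge t)\big\}.$$

Let $\mathcal F_N$ be the set of all $m\in L_1(\mu)$ such that ${\rm P}^n_m(E(m,N,t,\varepsilon))\le\delta$ for all $n\ge N$, $t\ge N$ and $\varepsilon\in(0,1)$.

*Each $\mathcal F_N$ is closed.* Let $m_i\in\mathcal F_N$ converge to $m$, and fix $n,t,\varepsilon$. We have $\limsup_i\mu(m_i\ge t)\le\mu(m\ge t)$. Hence every $D\in E(m,N,t,\varepsilon)$ belongs to $E_i:=E(m_i,N,t,\varepsilon)$ for all large $i$. Fatou's lemma and (12) give

$${\rm P}_m^n(E(m,N,t,\varepsilon))\le\liminf_i{\rm P}^n_m(E_i)=\liminf_i{\rm P}^n_{m_i}(E_i)\le\delta.$$

*The sets $\mathcal F_N$ cover $L_1(\mu)$.* Suppose that $m$ lies in none of them. Taking $N=2^j$ for $j\ge1$, we find $n_j,t_j\ge2^j$, $\varepsilon_j\in(0,1)$ and, by continuity of measure, numbers $\rho_j>2^j\mu(m\ge t_j)$ such that

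$${\rm P}_m^{n_j}\big(a(\varepsilon_j)\,\mu(f_D>t_j+2\varepsilon_j)\ge\rho_j\big)>\delta.\tag{19}$$

Let $I_j:=[t_j+\varepsilon_j,t_j+2\varepsilon_j]$ and define

$$g(y):=y+\sum_{j\ge1}\frac j{\rho_j\varepsilon_j}\int_{-\infty}^y\mathbf 1_{I_j}(s)\,ds.$$

The sum is locally finite because $t_j\to\infty$, so $g\in\mathcal G$. Moreover,

$$\|g\circ m\|_{L_1}\le\|m\|_{L_1}+\sum_j\frac{j\,\mu(m\ge t_j)}{\rho_j}\le\|m\|_{L_1}+\sum_jj2^{-j}<\infty.$$

Thus (7) applies to $g{\rm P}_m$. On the event in (19), inequality (18) gives $e_{f_D}\ge\rho_j/2$ on $I_j$. By equivariance and (5),

$$\mathcal R_{g{\rm P}_m}(f_{gD})-\mathcal R^*_{g{\rm P}_m}=\int e_{f_D}\,dg\ge j/2$$

with probability greater than $\delta$ at the sample size $n_j$. Since $gD$ is a sample from $g{\rm P}_m$, this contradicts (7).

By Baire's theorem, some $\mathcal F_N$ contains a non-empty open set $\mathcal O$. Let $m\in\mathcal O$, $n\ge N$ and $M:=\max\{N,\operatorname{ess\,sup}m\}$. We may assume that $M<\infty$. For $t=M+\varepsilon$ we have $\mu(m\ge t)=0$, so $E(m,N,t,\varepsilon)=\{\operatorname{ess\,sup}f_D>M+3\varepsilon\}$. Letting $\varepsilon\downarrow0$ proves (8). □

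*Proof of Corollary 8.* The method is equivariant. Suppose that it satisfies (7), and take $\mathcal O$ and $N$ from Theorem 7 with $\delta=1/4$. Changing a bounded element of $\mathcal O$ on a small open cube $C$, we obtain an $m\in\mathcal O$ which equals its maximum $M\ge N$ on $C$.

Fix $x\in C$. With probability tending to one, the subsample selected for $x$ lies in $C$. Given such inputs, with subsample size $j$, the number of its outputs not exceeding $M$ is binomial with parameters $j$ and $\tau$. We have $f_D(x)>M$ exactly when this number is below $\tau j$. The central limit theorem gives ${\rm P}^n_m(f_D(x)>M)\to1/2$. By Fubini's theorem,

$${\rm P}^n_m(\operatorname{ess\,sup}f_D>M)\ge\frac1{\mu(C)}\int_C{\rm P}^n_m(f_D(x)>M)\,d\mu(x)\to\frac12,$$

which contradicts (8). □

*Proof of Theorem 9.* In case *i)* put $\varrho(x):=d^{-1}\sum_ix_i$ and $\nu:=d$. In case *ii)* put $\varrho(x):=d^{-1}\sum_i(x_i-\frac12)^2$ and $\nu:=d/2$. In both cases $0\le\varrho\le1$, the polynomial $\varrho$ has exactly one zero in $\mathcal X$, and $\mu(\varrho<v)\le C_dv^\nu$. The asserted gap is $\theta_n:=cn^{-1/(\nu+2)}$.

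Take $\mathcal O$ and $N$ from Theorem 7 with $\delta/2$. By the Weierstrass theorem, every continuous function which vanishes near the zero of $\varrho$ is a uniform limit of functions $\varrho p$ with polynomials $p$. Such continuous functions are dense in $L_1(\mu)$, so $\varrho p\in\mathcal O$ for some $p$. Choose $A>\max\{N,2\|p\|_\infty\}$ with

$$I\,C_d\,c^{\nu+2}(2/A)^\nu\le\delta^2 .$$

Then choose $j\ge1$ so large that

$$m:=\varrho p+A(1-\varrho)^j\in\mathcal O.$$

We have $m\le A-A\varrho/2$, and $m=A$ at the zero of $\varrho$.

Let $m_n:=\min\{m,A-\theta_n\}$. This function differs from $m$ by at most $\theta_n$, and only on $\{\varrho<2\theta_n/A\}$. Hence $n\|m-m_n\|^2_{L_2}\le C_dc^{\nu+2}(2/A)^\nu$. By (12), the total variation distance between ${\rm P}^n_m$ and ${\rm P}^n_{m_n}$ is at most $\delta/2$.

For large $n$ we have $m_n\in\mathcal O$ and $A-\theta_n\ge N$. Applying (8) to $m_n$ gives

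$${\rm P}^n_m(\operatorname{ess\,sup}f_D>A-\theta_n)\le\delta/2+\delta/2 .\qquad\square$$

*Proof of Theorem 10.* The space $\mathcal H$ satisfies Assumption 1, because it embeds continuously and densely into $C(\mathcal X)$. The claims on consistency and equivariance follow from Lemma 13 and Theorem 5. It remains to prove the rates.

*(i)* Apply Lemma 14 with ${\rm Q}={\rm P}_m$, $v=m$, $s_0=1$ and $\kappa=\min_{[-1,1]}p_Z$.

*(ii)* The function $F(y)=\int F_Z(y-m)\,d\mu$ is smooth with a positive derivative. Hence $v:=F\circ m$ belongs to $\mathcal H$ and takes values in a compact subset of $(0,1)$. The function

$$s\mapsto{\rm P}_m(F(Y)\le v(x)+s\,|\,x)=F_Z\big(F^{-1}(v(x)+s)-m(x)\big)$$

equals $\tau$ at $s=0$. For some $s_0>0$, its derivative on $[-2s_0,2s_0]$ lies between positive constants $\kappa$ and $\kappa'$ which do not depend on $x$.

Since $\|\phi-F\|_\infty\le\eta$, the distribution of $(X,\phi(Y))$ given $D_1$ satisfies (10) whenever $\eta\le\min\{s_0,\sqrt{\lambda_n}/\kappa'\}$. The probability of this tends to one. As $\ell\ge n/5$, Lemma 14 gives $\|u-v\|_\infty=O_P(r_n)$.

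Almost surely there are no ties, and then $|F(\psi(z))-z|\le\eta+1/\ell$ for $0<z<1$. Thus $\|F\circ b-F\circ m\|_\infty=O_P(r_n)$. The claim follows because $F^{-1}$ is locally Lipschitz continuous.

*(iii)* The condition on $\sigma$ is equivalent to $r_n\le h^{1+d/4}$. Also $h^{-d}/5\le\omega\le h^{-d}$. Since $\beta(z)=(h/\omega)(1+\omega z)^{3/4}$, we get

$$\beta(z)\ge h\,\omega^{-1/4}z^{3/4}\ge r_nz,\qquad0\le z\le1.\tag{20}$$

Fix $\delta>0$. By *(ii)*, there is an $a$ such that, for large $n$, the event

$$\Omega_a\cap\{\|b-m\|_\infty\le ar_n\}\cap\{\eta\le ar_n\}$$

has probability at least $1-\delta$. We work on this event. The letter $K$ denotes varying constants which do not depend on $n$, $D$ or $x$.

Let $J$ be a compact interval whose interior contains the range of $m$ and the median of $Y$. For large $n$, it contains $t_0$ and the range of $b$. Candidates in $J$ satisfy $w(t)\le K$. Consecutive candidates in $J$ are at most $Kr_n$ apart, because $F$ increases by at most $2\eta$ between them.

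For $s>t_0$ put $S(s):=\mu(b\ge s)$ and $B(s):=\int(b-s)_+\,d\mu$, so that $B'=-S$ almost everywhere. The density $p_Z$ is bounded and bounded away from zero on $J-J$. Hence every candidate $t\in J$ with $t>t_0$ satisfies

$$\Gamma_{\rm P}(t)=\int_{\{b\ge t\}}\big(\tau-F_Z(t-m)\big)\,d\mu\ge B(t)/K-Kr_nS(t).\tag{21}$$

If $t$ is not certified, then (14), (20) and (21) give $B(t)\le K\beta(S(t))$.

Now fix $x$ with $b(x)>\hat f(x)$, and let $s\in(\hat f(x),b(x)]$. The smallest candidate $t\ge s$ lies in the same interval, so it is not certified. We have $S(s)=S(t)$ and $B(s)=B(t)+(t-s)S(t)$, with $t-s\le Kr_n$. Using (20) again, we find a constant $K_1$ with $B(s)\le K_1\beta(S(s))$. The non-increasing function $\zeta:=\omega B/(K_1h)$ therefore satisfies

$$\zeta\le(1+\omega S)^{3/4},\qquad \zeta'=-\frac{\omega S}{K_1h}\qquad\text{a.e. on }(\hat f(x),b(x)].$$

We split this interval into two parts.

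Where $\zeta\ge2$, we have $\omega S\ge\zeta^{4/3}-1\ge\zeta^{4/3}/2$, and so $(\zeta^{-1/3})'\ge1/(6K_1h)$. Since $0<\zeta^{-1/3}\le1$ there, this part has length at most $6K_1h$.

Where $\zeta(s)<2$, we have $B(s)\le10K_1h^{d+1}$. On the other hand, the Lipschitz continuity of $m$ gives $b(x')\ge b(x)-2ar_n-K|x'-x|$ for all $x'$. Integrating over $x'$ yields

$$B(s)\ge(b(x)-s-2ar_n)_+^{d+1}/K.$$

Hence $b(x)-s\le Kh$ on this part.

Together, $b(x)-\hat f(x)\le Kh$. The case $b(x)<\hat f(x)$ is symmetric. Thus $\|\hat f-b\|_\infty=O_P(h)$, and *(ii)* completes the proof. □

*Proof of Theorem 11.* Use Definition 4 with (6) replaced by

$$w(t)\le\Psi(n^{1/8})^{1/2}\qquad\text{and}\qquad\Gamma_{{\rm D}_3}(t)\ge-n^{-1/4}.$$

The resulting method $\hat f$ is equivariant. The DKW inequality, applied to the four variables in the proof of Lemma 16, gives $\sup_t|\Gamma_{{\rm D}_3}(t)-\Gamma_{\rm P}(t)|=O_P(n^{-1/2})$. Step 2 of the proof of Theorem 5 remains valid, by (16) and $w(t)=O_P(1)$. This gives condition *a)* of Proposition 3.

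Let $\mathbb E\Psi(|Y|)<\infty$, and let $T$ satisfy ${\rm P}(|Y|>T)<1/4$. By Markov's inequality, ${\rm D}_1(|Y|\ge n^{1/8})=O_P(1/\Psi(n^{1/8}))$. With probability tending to one, we therefore have $|t_0|\le T$, and every certified $t\ne t_0$ satisfies $|t|<n^{1/8}$ and $\Gamma_{\rm P}(t)\ge-2n^{-1/4}$. By (17), the integral in condition *b)* is then at most $4n^{-1/8}$. This proves (2).

Under ${\rm P}_m$, inequality (21) and its counterpart for $t<t_0$ give $\Gamma_{\rm P}(t)\ge-O_P(r_n)$, uniformly over the candidates in $J$. These candidates have $w(t)=O_P(1)$ uniformly, and $r_n=o(n^{-1/4})$. With probability tending to one, all of them are certified, so that $\hat f=b$. Theorem 10 *ii)* gives the rate. □
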